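# The Hausdorff–Hamming Distance to the Closest Winning Strategy: Computable on Average, Uncomputable in Total

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repairs of a losing strategy, and counterfactual explanations of why it loses, rest on the most similar strategies that win. Parreaux, Piribauer and Baier proposed to compare strategies by the Hausdorff distance between their sets of plays. For the Hamming and the Levenshtein distance on plays, they left open how to capture the distance to the closest winning strategy. This paper studies that distance for deterministic strategies with memory, in finite turn-based games with infinite plays.

For the long-run average Hamming distance, the distance from a finite-memory strategy to the winning strategies of a parity game is shown to be computable to any precision, together with a finite-memory winning strategy that attains it up to this precision. The core is an exact formula. In a strongly connected part of the game in which the opponent has a choice, the cost of imitating the given strategy is a rate–distortion value whose rate is the entropy of the opponent's moves. The distance is transcendental in a safety game with nine vertices, and in labeled games it is undecidable whether it is zero. For the total Hamming and Levenshtein distances, the distance is uncomputable even if all vertices have unique labels, and with arbitrary labels it cannot be approximated within any constant factor. For these two distances, counterfactual causality becomes undecidable once the alternative strategies may use memory.

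## 1 Introduction

When a controller violates its specification, its designer rarely wants a new one synthesized from scratch. The faulty controller embodies many decisions that the specification does not record, and a useful repair keeps as much of its behavior as possible. The most similar alternative is also the central object of counterfactual explanations: in the semantics of Stalnaker and Lewis [16], an event causes a failure if the failure is absent from the closest worlds that avoid the event.

**Comparing strategies by their plays.** Parreaux, Piribauer and Baier [18] carried this semantics over to games on graphs. To compare two strategies by what they do, they lift a distance on plays to the Hausdorff distance on sets of plays. So, $\tau$ is close to $\sigma$ if every $\tau$-play is close to some $\sigma$-play, and vice versa. For the prefix distance and memoryless strategies, they check causality in polynomial time. For the Hamming and the Levenshtein distance, they identify the missing ingredient, namely the least distance from the given strategy to a winning one, and note that shortest-path games do not readily provide it.

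We investigate this quantity. In [18], strategies are memoryless because such strategies suffice for winning. They do not suffice for winning while staying close to a given strategy, so we allow memory.

**Total and average distances.** On infinite plays, differences can be counted in total or per step. The total count is infinite whenever a fault has to be corrected again and again. In that case, the long-run fraction of differing positions is the informative measure.

**Example 1.** A controller in vertex $v_0$ prepares a resource $a\in\{0,1\}$ by moving to $u_a$. The opponent then requests a resource $b\in\{0,1\}$ by moving to $w_{ab}$, and the play returns to $v_0$. The controller can also move to a forbidden vertex $f$, which models reading the request in advance: from $f$, the opponent chooses between $w_{00}$ and $w_{11}$. Finally, $v_0,u_0,u_1$ and $f$ have an edge to a sink $z$ with a self-loop. The faulty strategy $\sigma$ always moves to $f$.

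A safe strategy cannot know the request. One would thus expect it to miss some $\sigma$-play in two out of three steps, and $2/3$ is indeed optimal among memoryless safe strategies. However, the Hausdorff distance only asks for *some* $\tau$-play near each $\sigma$-play. On that $\tau$-play, an occasional deviating request can tell a strategy with memory which resources to prepare later. We will see that the optimal distance is $(1+\delta^*)/3\approx0.396$, where $\delta^*\approx 0.189$ is the solution in $(0,1/2)$ of
$$\varphi(\delta):=-\delta\log_2\delta-(1-\delta)\log_2(1-\delta)+\delta\log_23=1 .$$
This number is transcendental. In particular, it is not the value of any finite shortest-path or mean-payoff game with rational weights. ⌟

**Contributions.**

- For the average Hamming distance, we compute the distance from a finite-memory strategy to the winning strategies of any parity game up to any $\varepsilon>0$, and we synthesize a nearly closest winning strategy with finite memory (Sec. 3.3). No assumption on the game graph is needed.
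- We characterize the cost of imitation within a strongly connected set in which the opponent has a choice (Sec. 3.2). The imitating play can share as much information with the imitated play as there is entropy in the opponent's moves, and no more.
- We show that the average distance can be transcendental and, in labeled games, cannot be tested for zero (Sec. 3.4).
- For the total Hamming and Levenshtein distances, we prove that the distance is uncomputable and that counterfactual causality with memory is undecidable (Sec. 4).

Table 1 summarizes the results.

| distance on plays | exact value | approximation |
|---|---|---|
| average Hamming | can be transcendental (Thm. 10); zero test undecidable with labels (Thm. 11) | computable to any precision (Thm. 2) |
| total Hamming, total Levenshtein | uncomputable, even with unique labels (Thm. 12) | no constant factor with labels (Thm. 12) |

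*Table 1: The Hausdorff distance to the closest deterministic winning strategy with memory.*

**Related work.** Strategy repair as in [10], and the Hamming strategy distance of [18], count changed decisions of memoryless strategies. Simulation distances [3] compare systems by a game in which executions are matched step by step, and the repair framework of [8] also reduces to quantitative games on graphs. Example 1 shows that the distance studied here is of a different nature.

For two *fixed* languages, asymptotic edit distances were studied by Benedikt, Puppis and Riveros [1] and by Fisman and Meirom [9]. Meyerovitch and Young [17] proved that the covering radius of a primitive sofic shift is rational and computable. In our problem, one of the two languages has to be synthesized as the set of plays of a deterministic strategy, and rationality fails.

The closest earlier work is that of Gossner, Hernández and Neyman [12, 13] on repeated games in which an informed player signals the future through her actions (see also [7]). The idea of an information constraint of this kind is theirs, and so is the constant $\delta^*$: Example 1 encodes their online matching pennies. Theorem 4 establishes such a constraint when both plays are confined to graphs, using the Lagrangian and random-coding methods of rate–distortion theory [6]. We are not aware of an earlier connection between this constraint and strategy repair, or of an earlier algorithm for the problem solved in Theorem 2.

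## 2 Preliminaries

We refer to [14] for games and to [6] for entropy $\mathsf H$ and mutual information $\mathsf I$. Logarithms are to base 2.

*Games.* A game $\mathcal G$ is a finite directed graph on $V=V_\Pi\uplus V_{\mathrm{opp}}$ with an initial vertex $v_0$ and a labeling of the vertices. Every vertex has a successor. The *trace* of a path is its sequence of labels, and a *play* is an infinite path from $v_0$. A *strategy* of player $\Pi$ assigns a successor to each finite path ending in $V_\Pi$. It has *finite memory* if a finite automaton computes it. A strategy $\tau$ is *winning* if all $\tau$-plays, i.e., all plays consistent with $\tau$, satisfy the objective.

A *parity* objective assigns priorities to vertices and requires the highest priority seen infinitely often to be even. Safety and reachability become parity objectives if the vertices record, without a change of labels, whether the relevant set has been visited. Unlike in [18], plays continue after such a visit.

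Two paths *part at an opponent vertex* if neither is a prefix of the other and their longest common prefix ends in $V_{\mathrm{opp}}$. Distinct plays of one strategy do so. Conversely, paths that pairwise do so are consistent with a common strategy.

*Distance functions.* For finite paths $x,y$ with equally many vertices, $c(x,y)$ is the number of positions at which their traces differ. For infinite paths, $d_{\mathit{Hamm}}$ is the number of such positions, and $d_{\mathit{Lev}}$ is the least number of insertions, deletions and substitutions that turn one trace into the other. Both may be infinite. The *average Hamming distance* is
$$\bar d(\pi,\rho)=\limsup_{T\to\infty}\tfrac1T\,c(\pi_0\dots\pi_{T-1},\rho_0\dots\rho_{T-1}).$$
For each of these functions $d$, with $\pi$ ranging over $\sigma$-plays and $\rho$ over $\tau$-plays, let
$$d^H(\sigma,\tau)=\max\Big\{\sup_\pi\inf_\rho d(\pi,\rho),\ \sup_\rho\inf_\pi d(\pi,\rho)\Big\}.$$

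*Mean-payoff parity games.* Given rational vertex weights, the mean payoff of an infinite path is the limit superior of its average weights. For rational $\delta$, the set of vertices from which $\Pi$ can ensure the parity objective together with mean payoff at most $\delta$ is computable. For rational $\eta>0$, one can compute a finite-memory strategy that ensures the parity objective and mean payoff at most $\delta+\eta$ from these vertices [4, 5].

*Baire's theorem.* If a non-empty closed set $P$ of infinite paths is covered by countably many closed sets, then one of them contains all paths of $P$ that extend a certain finite prefix of a path in $P$.

## 3 Closest winning strategies for the average distance

Fix a parity game $\mathcal G$ and a finite-memory strategy $\sigma$, and let
$$\mathrm{opt}=\inf\{\bar d^H(\sigma,\tau)\mid\tau\text{ is a winning strategy}\}.$$
The infimum ranges over strategies with arbitrary memory. Our main result is the following.

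**Theorem 2.** *Given a parity game in which $\Pi$ has a winning strategy, a finite-memory strategy $\sigma$, and a rational $\varepsilon>0$, one can compute a rational $\delta$ and a finite-memory winning strategy $\tau$ with*
$$\delta-\varepsilon\le\mathrm{opt}\le\bar d^H(\sigma,\tau)\le\delta+\varepsilon .$$

We first define the cost of covering the behavior of $\sigma$ within a strongly connected set (Sec. 3.1) and determine it (Sec. 3.2). We then assemble a winning strategy (Sec. 3.3) and show the limits of exact computation (Sec. 3.4).

### 3.1 Definition of covering rates

Let $\mathcal G^\sigma$ be the reachable part of the product of $\mathcal G$ with the memory of $\sigma$, restricted to the choices of $\sigma$. We identify its infinite paths from the initial vertex with the $\sigma$-plays. A *component* is a strongly connected component of $\mathcal G^\sigma$ that contains an edge.

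Let $p$ be a common multiple of the periods of the components. We equip both $\mathcal G$ and $\mathcal G^\sigma$ with a *clock* that counts steps modulo $p$ and does not affect labels. From now on, $\mathcal S$ denotes the set of components after this change. Each has period exactly $p$, and its cyclic classes are given by the clock. Two paths are *aligned* if they have equally many vertices and start with the same clock value.

Within a component, two vertices are joined by paths of all sufficiently large lengths that are compatible with the clock. So, we can compute a number $\ell_0$ with the following *gluing* property. Let $x_1$ be a finite path ending in $S\in\mathcal S$, and let $x_2,x_3,\dots$ be paths in $S$ with more than $\ell_0$ vertices each. If the clock runs correctly through $x_1x_2\dots$, then changing the first $\ell_0$ vertices of each of $x_2,x_3,\dots$ turns this sequence into a path.

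**Definition 3 (covering cost).** A *zone* is a set $K\subseteq V$ that induces a strongly connected graph with an edge. It is *branching* if some opponent vertex of $K$ has two successors in $K$, and *good* if its highest priority is even.

For $\emptyset\ne\mathcal A\subseteq\mathcal S$ and $v\in K$, let $\mathrm{cov}_T(\mathcal A,K,v)$ be the least $k$ for which there is a strategy with the following property. For every path $x$ with $T$ vertices that lies in a component in $\mathcal A$ and starts with the clock value of $v$, there is an aligned path $y$ from $v$ in $K$ that is consistent with the strategy and satisfies $c(x,y)\le k$.

For a zone $K$, we fix a multiple $\ell\ge\ell_0$ of its period with two properties, which all large multiples have:

- Any two vertices in the same cyclic class of $K$ are joined by a path in $K$ with exactly $\ell$ edges.
- If $K$ is branching, each vertex of $K$ starts two closed walks in $K$ with $\ell$ edges that part at an opponent vertex.

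Concatenating $m$ of these closed walks gives $2^m$ paths that pairwise part at opponent vertices. We call this *doubling*.

The cost $\mathrm{cov}_T$ is non-decreasing in $T$. All paths from $v$ in $K$ with $T$ vertices end in the same cyclic class. They can hence be led back to $v$ through a common number of fewer than $2\ell$ intermediate vertices. This gives $\mathrm{cov}_{T+T'}\le\mathrm{cov}_T+\mathrm{cov}_{T'}+2\ell$. By Fekete's lemma, the *covering rate*
$$\mathrm{rate}(\mathcal A,K):=\lim_{T\to\infty}\frac{\mathrm{cov}_T(\mathcal A,K,v)}{T}=\inf_T\frac{\mathrm{cov}_T(\mathcal A,K,v)+2\ell}{T}\tag{1}$$
exists. It does not depend on $v$, since moving to another vertex of $K$ has bounded cost. It does not increase if $K$ grows or $\mathcal A$ shrinks. We write $\mathrm{rate}(S,K)$ if $\mathcal A=\{S\}$.

### 3.2 Computing covering rates

Fix a component $S$, a zone $K$, a cyclic class $K_0$ of $K$, and a multiple $n>\ell$ of $\ell$. Let $\mathcal X_n$ be the set of paths in $S$ with $n$ vertices that start with the clock value of $K_0$. A *block* is a path in $K$ with $n$ edges that starts, and hence ends, in $K_0$. For $x\in\mathcal X_n$ and a block $y$, the cost $c(x,y)$ ignores the last vertex of $y$.

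The *opponent entropy* of a random block $Y$ is
$$\mathsf H_{\mathrm{opp}}(Y)=\sum_u\Pr[Y\text{ starts with }u]\cdot\mathsf H(\text{vertex following }u\mid Y\text{ starts with }u),$$
where $u$ ranges over the proper prefixes of blocks that end in $V_{\mathrm{opp}}$. Define
$$R_n=\sup_\mu\ \min\big\{\mathbb E\,c(X,Y)\ \big|\ X\sim\mu,\ \ \mathsf I(X;Y)\le\mathsf H_{\mathrm{opp}}(Y)\big\}.$$
Here, $\mu$ ranges over distributions on $\mathcal X_n$, and $Y$ over random blocks jointly distributed with $X$. A constant $Y$ meets the constraint, so $0\le R_n\le n$.

**Theorem 4.** *If $K$ is branching, then $\mathrm{rate}(S,K)=\lim_n R_n/n$. More precisely, with $\gamma=\log((n+1)(n^3+1))$,*
$$\frac{R_n-\ell}{n}\ \le\ \mathrm{rate}(S,K)\ \le\ \frac{R_n+1+\ell(\gamma+4)}{n},$$
*where the upper bound holds for all sufficiently large $n$.*

For the proof, we express $R_n$ through matrix games. A *block strategy* $s$ chooses a start vertex in $K_0$ and then chooses successors in $K$ at the vertices of $\Pi$. Let $\mathcal Y(s)\neq\emptyset$ be the set of blocks consistent with $s$. For $\beta\ge0$, let $Z_n(\beta)$ be the value of the zero-sum matrix game in which the maximizer picks $s$, the minimizer picks $x\in\mathcal X_n$, and the payoff is
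$$\sum_{y\in\mathcal Y(s)}2^{-\beta c(x,y)} .$$

**Lemma 5.** $R_n=\sup_{\beta>0}\,-\frac1\beta\log Z_n(\beta)$.

*Proof.* A mixed block strategy matters only through the vector $q(y)=\Pr[y\in\mathcal Y(s)]$. These vectors form a polytope. By Kuhn's theorem, they are exactly the vectors obtained by randomizing each decision of $\Pi$ independently, including the start vertex. Then $q(y)$ is the product of the probabilities of her decisions along $y$.

The function $-\log\sum_yq(y)2^{-\beta c(x,y)}$ is continuous and convex in $q$. Sion's minimax theorem and the Gibbs variational principle give
$$-\log Z_n(\beta)=\max_\mu\min_q\mathbb E_\mu\Big[-\log\sum_yq(y)2^{-\beta c(X,y)}\Big]=\max_\mu\min_r\big(\beta\,\mathbb E\,c(X,Y)+J(r)\big),$$
where $r$ is the conditional distribution of $Y$ given $X$ and
$$J(r)=\min_q\mathbb E\log\frac{r(Y\mid X)}{q(Y)} .$$

By Gibbs' inequality, $\mathbb E[-\log q(Y)]$ is minimal if each decision of $\Pi$ is randomized according to its conditional distribution under $Y$. By the chain rule, the minimum is $\mathsf H(Y)-\mathsf H_{\mathrm{opp}}(Y)$. Hence $J(r)=\mathsf I(X;Y)-\mathsf H_{\mathrm{opp}}(Y)$.

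This expression is continuous in $r$. It is also convex in $r$, as a partial minimum of a jointly convex function. A second application of the minimax theorem yields, for each $\mu$,
$$\sup_{\lambda>0}\min_r\big(\mathbb E\,c+\lambda J(r)\big)=\min\{\mathbb E\,c\mid J(r)\le0\}.$$
Setting $\lambda=1/\beta$ and taking the supremum over $\mu$ proves the claim. ∎

*Proof of Theorem 4.* **Lower bound.** Fix $\beta>0$ and an optimal distribution $\mu$ of the minimizer in the matrix game. Fix also a strategy witnessing $\mathrm{cov}_{tn}$ from a vertex $v\in K_0$. We may assume that it always chooses successors in $K$. Draw $x_1,\dots,x_t$ independently from $\mu$ and let
$$\Phi_i=\sum_y2^{-\beta c(x_1\dots x_i,\,y)},$$
where $y$ ranges over the consistent paths from $v$ in $K$ with $in$ edges.

After each such path, the strategy acts as a block strategy, and $x_{i+1}$ is independent of the past. So, $\mathbb E\,\Phi_t\le Z_n(\beta)^t$. On the other hand, gluing turns $x_1\dots x_t$ into a path in $S$ by at most $t\ell$ changes. Hence $\Phi_t\ge2^{-\beta(\mathrm{cov}_{tn}+t\ell)}$ always holds. Together,
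$$\mathrm{cov}_{tn}\ge t\Big(-\tfrac1\beta\log Z_n(\beta)-\ell\Big),$$
and Lemma 5 gives the lower bound.

**Upper bound.** Write $R=R_n$, and let $b=|K|^{n+1}$, which bounds the number of blocks.

*Step 1: One mixed strategy for all $\beta$.* Let $q$ be the uniform mixture of optimal mixed strategies for the $n^3+1$ values $\beta\in\{0,\frac1n,\frac2n,\dots,n^2\}$. Let $N_x(j)$ be the expected number of blocks $y\in\mathcal Y(s)$ with $c(x,y)=j$ when $s$ is drawn from $q$.

We have $Z_n(\beta)\ge2^{-\beta R}$ by Lemma 5 and because $Z_n(0)\ge1$. So, for each $x$ and each of these $\beta$, there is $j_x(\beta)\in\{0,\dots,n\}$ with
$$\log N_x(j_x(\beta))\ge\beta\,(j_x(\beta)-R)-\gamma .$$
As $N_x\le b$, we get $j_x(n^2)\le R+1$ once $n^2\ge\log b+\gamma$.

If $j_x(0)\le R+1$, put $\beta_x=0$ and $j_x^+=j_x^-=j_x(0)$. Otherwise, choose a grid point $\beta_x$ such that
$$j_x^+:=j_x(\beta_x)>R+1\ge j_x(\beta_x+\tfrac1n)=:j_x^- .$$
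Since $|j-R|\le n$, we obtain in both cases
$$\log N_x(j)\ge\beta_x\,(j-R-1)-\gamma-1\qquad\text{for }j\in\{j_x^+,j_x^-\}.\tag{2}$$

*Step 2: Balancing costs.* Given $x_1,\dots,x_t\in\mathcal X_n$, we choose target costs $j_1,\dots,j_t$ in this order. For each $x$, let $A_x$ be the sum of $j_k-R-1$ over the indices $k$ treated so far with $x_k=x$. Choose $j_i=j_{x_i}^+$ if $A_{x_i}\le0$, and $j_i=j_{x_i}^-$ otherwise.

Then $A_x\le n$ holds at all times, and so does $A_x\ge-(n+1)$ if $\beta_x>0$. With $\kappa=n^2(n+1)|\mathcal X_n|$, inequality (2) gives, for all $i\le t$,
$$\sum_{k\le i}j_k\le i(R+1)+\kappa,\qquad\sum_{k\le i}\log N_{x_k}(j_k)\ge-i(\gamma+1)-\kappa .\tag{3}$$

*Step 3: A random deterministic strategy.* Starting in $K_0$, we apply doubling $m=\lceil t(\gamma+3)+\kappa\rceil$ times. Then $t$ rounds of $\ell+n$ steps follow. For each history in $K$ at the beginning of a round, we independently draw a block strategy from $q$. The strategy follows a fixed path with $\ell$ edges to its start vertex and then plays this block strategy.

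Fix $x_1,\dots,x_t$. Let $M_i$ count the consistent histories in $K$ after round $i$ that follow the doubling walks and the fixed paths, and whose $k$-th block has cost $j_k$ against $x_k$ for all $k\le i$. So, $M_0=2^m$. Given the draws of the earlier rounds, $M_i$ is a sum of $M_{i-1}$ independent variables in $[0,b]$, each with mean $N_{x_i}(j_i)$.

Say that round $i$ *fails* if $M_i<M_{i-1}N_{x_i}(j_i)/2$. If no earlier round fails, then (3) shows that the conditional mean of $M_i$ is at least $2^{m-t(\gamma+2)-\kappa}\ge2^t$. By the Chernoff bound, round $i$ then fails with probability at most $\exp(-2^t/(8b))$.

For large $t$, we have $t|\mathcal X_n|^t\exp(-2^t/(8b))<1$. Hence there is one deterministic strategy for which $M_t>0$ holds for all $x_1,\dots,x_t$. Now take any path in $S$ with $T=\ell m+t(\ell+n)$ vertices that starts with the clock value of $K_0$. Let $x_1,\dots,x_t$ be its segments at the positions of the blocks. Then (3) yields
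$$\mathrm{cov}_T\le\ell m+t\ell+t(R+1)+\kappa .$$
Dividing by $T\ge tn$ and letting $t\to\infty$ proves the upper bound. ∎

**Proposition 6.** *If $|\mathcal A|=1$ or $K$ is not branching, then $\mathrm{rate}(\mathcal A,K)$ can be computed to any given precision.*

*Proof.* Let $K$ be branching and $\mathcal A=\{S\}$. Equation (1) provides computable upper bounds whose infimum is the rate. The numbers $(-\frac1\beta\log Z_n(\beta)-\ell)/n$ with rational $\beta>0$ are computable lower bounds. Their supremum is the rate by Theorem 4, Lemma 5, and the continuity of $Z_n$. We enumerate both families until two bounds are close enough.

If $K$ is not branching, a strategy has at most one consistent path of each length from $v$ in $K$. For a block $y$ and $S\in\mathcal A$, let $g_S(y)$ be the maximum of $c(x,y)$ over the set $\mathcal X_n$ of $S$. By linear programming, we compute
$$\Lambda_n=\min_\nu\max_{S\in\mathcal A}\mathbb E_\nu\,g_S,$$
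where $\nu$ ranges over distributions on blocks.

For any path consisting of $t$ blocks, some $S$ makes the sum of $g_S$ over these blocks at least $t\Lambda_n$. Gluing the maximizing paths shows $\mathrm{cov}_{tn}\ge t(\Lambda_n-\ell)$. Conversely, take $t$ blocks whose frequencies approach an optimal $\nu$ and connect them by paths with $\ell$ edges. The result has cost at most $t(\Lambda_n+\ell)+o(t)$ against every aligned path in a component in $\mathcal A$. So, $|\mathrm{rate}(\mathcal A,K)-\Lambda_n/n|\le\ell/n$. ∎

### 3.3 Computing a nearly closest winning strategy

Covering rates concern one half of the Hausdorff distance. The other half requires all plays of the new strategy to stay near $\sigma$-plays, including those that serve no covering purpose.

For an infinite path $\rho$ in $\mathcal G$, let $\mathit{dist}(\rho)$ be the infimum of $\bar d(x,\rho)$ over the aligned infinite paths $x$ that lie in a component. Paths in a component can be extended backwards, so $\mathit{dist}$ does not depend on finite prefixes. If $\rho$ is a play, gluing shows that $\mathit{dist}(\rho)$ is its distance to the set of $\sigma$-plays.

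**Lemma 7.** *Given rationals $\delta,\varepsilon>0$, one can compute a set $W\subseteq V$ and finite-memory strategies $\tau_v$ for $v\in W$ such that:*

1. *All infinite paths from $v$ consistent with $\tau_v$ satisfy the parity objective and $\mathit{dist}\le\delta+\varepsilon$.*
2. *$W$ contains every vertex from which $\Pi$ can ensure the parity objective and $\mathit{dist}<\delta$.*

*Proof.* Choose $n>\ell_0$ with $\ell_0/n\le\varepsilon/2$. Cut paths into segments of $n$ vertices, and let $\mathcal G_n$ be the game that also records the part of the current segment seen so far. For $S\in\mathcal S$, define a weight function that charges each completed segment its least cost against an aligned path in $S$, and is zero elsewhere. Let $\mathit{mp}_S$ be its mean payoff. By gluing,
$$\min_S\mathit{mp}_S(\rho)\le\mathit{dist}(\rho)\le\min_S\mathit{mp}_S(\rho)+\varepsilon/2 .\tag{4}$$

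Start with $U=\emptyset$. Suppose that for some $S$, in the subgame of $\mathcal G_n$ outside $U$, the region $B$ from which $\Pi$ can ensure parity and $\mathit{mp}_S\le\delta$ is non-empty. Then replace $U$ by the $\Pi$-attractor of $U\cup B$. Repeat this as long as possible. Let $W$ consist of the vertices whose copy at the beginning of a segment lies in the final set $U$.

On the attractor parts, $\Pi$ plays attractor strategies. Whenever a region $B$ is entered, she starts a finite-memory strategy for the subgame $B$ that ensures parity and $\mathit{mp}_S\le\delta+\varepsilon/2$. The opponent can leave $B$ only to vertices added earlier. So, every consistent path eventually stays in one region $B$, and (4) gives item 1.

For item 2, suppose that a strategy ensures parity and $\mathit{dist}<\delta$ from a vertex outside the final $U$. As $U$ is an attractor, its consistent paths that avoid $U$ form a non-empty closed set. By (4), each of them lies, for some $S$ and $k$, in the closed set of paths whose prefixes of length at least $k$ all have average $S$-weight at most $\delta$. By Baire's theorem, one of these sets contains all continuations of some prefix. From the last vertex of this prefix, $\Pi$ ensures parity and $\mathit{mp}_S\le\delta$ in the subgame outside $U$. So, the iteration would not have stopped. ∎

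**Definition 8 (plan).** A *plan in $W$* is a finite family of triples $(\mathcal A_i,K_i,h_i)$ such that

1. the sets $\mathcal A_i$ partition $\mathcal S$,
2. each $K_i\subseteq W$ is a good zone, and $|\mathcal A_i|=1$ if $K_i$ is branching,
3. each $h_i$ is a path in $W$ from $v_0$ to $K_i$, and these paths pairwise part at opponent vertices.

The *rate* of the plan is $\max_i\mathrm{rate}(\mathcal A_i,K_i)$.

**Proposition 9.** *Let $\delta,\varepsilon$ and $W$ be as in Lemma 7.*

1. *If $\mathrm{opt}<\delta$, there is a plan in $W$ of rate at most $\delta$.*
2. *From a plan in $W$ of rate less than $\delta+\varepsilon$, one can compute a finite-memory winning strategy $\tau$ with $\bar d^H(\sigma,\tau)\le\delta+\varepsilon$.*

*Proof.* **Item 1.** Let $\tau$ be winning with $\bar d^H(\sigma,\tau)<\delta$. By Lemma 7, all vertices on $\tau$-plays lie in $W$. The set of vertices that a $\tau$-play visits infinitely often is therefore a good zone in $W$.

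Fix $S\in\mathcal S$ and a path from the initial vertex of $\mathcal G^\sigma$ to $S$. Let $P$ be the closed set of its infinite continuations within $S$. For a good zone $K\subseteq W$ and a prefix $h$ of a $\tau$-play that ends in $K$, let $P_{h,K}$ be the set of $\pi\in P$ for which some $\tau$-play $\rho$

- extends $h$ and afterwards stays in $K$, and
- has cost at most $\delta T$ against $\pi$ on the first $T$ positions, for all $T\ge|h|$.

Each $P_{h,K}$ is the projection of a compact set of pairs $(\pi,\rho)$, so it is closed. These countably many sets cover $P$. By Baire's theorem, one of them, say $P_{h_S,K_S}$, contains all continuations within $S$ of some finite prefix.

Let $v$ be the last vertex of $h_S$. By gluing, every path in $S$ that starts with the clock value of $v$ agrees, up to a bounded number of positions, with the segment of such a continuation that starts at the last position of $h_S$. The behavior of $\tau$ after $h_S$ thus shows
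$$\mathrm{cov}_T(\{S\},K_S,v)\le\delta T+O(1).\tag{5}$$

For each $S$, choose a $\tau$-play $\rho_S$ that extends $h_S$ and stays in $K_S$. Partition $\mathcal S$ according to equality of these plays. For a class $\mathcal A$ with play $\rho$, let $K=\bigcup_{S\in\mathcal A}K_S$. Each of these sets $K_S$ contains the vertices that $\rho$ visits infinitely often. So, $K$ is a good zone in $W$. Choose a prefix $h$ of $\rho$ that is longer than all $h_S$ and has parted from the plays of the other classes.

If $K$ is not branching, then for each $S\in\mathcal A$, the play $\rho$ is the only $\tau$-play that extends $h_S$ and stays in $K_S$. Its suffix after $h$ then achieves the bound (5) for all $S\in\mathcal A$ at once. So, $\mathrm{rate}(\mathcal A,K)\le\delta$, and we add $(\mathcal A,K,h)$ to the plan.

If $K$ is branching, we extend $h$ by doubling to $|\mathcal A|$ different paths and use one of them for each $S\in\mathcal A$. Here, $\mathrm{rate}(S,K)\le\mathrm{rate}(S,K_S)\le\delta$.

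**Item 2.** Extend $h_i$ within $K_i$ to a path $h_i'v_i$, where $v_i$ has the highest priority in $K_i$. Let $\ell$ be the constant of $K_i$, and search for $T>\ell$ with
$$\mathrm{cov}_T(\mathcal A_i,K_i,v_i)+3\ell\le(\delta+\varepsilon)T .$$
Take a witnessing strategy and, for each path $x$ in Definition 3, one covering path $y$. Extend each of these paths $y$ by the same number of fewer than $2\ell$ vertices of $K_i$, so that it can be followed by $v_i$. Let $Y_i$ be the resulting finite set of *rounds*, and let
$$Q=\bigcup_i h_i'\,Y_i^\omega .$$

The set $Q$ is closed, its prefixes form a regular language, and its plays pairwise part at opponent vertices. The strategy $\tau$ follows $Q$ as long as the history is a prefix of a play in $Q$. If the opponent leaves $Q$ by a move from a vertex $u$, then $u\in W$, and $\tau$ continues as $\tau_u$ does after this move. This requires only finite memory.

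By Lemma 7, the $\tau$-plays outside $Q$ are winning and have $\mathit{dist}\le\delta+\varepsilon$. A play in $h_i'Y_i^\omega$ stays in $K_i$ and visits $v_i$ infinitely often, so it is winning as well. To bound its distance, fix $S\in\mathcal A_i$. Every round in $Y_i$ has cost at most $\mathrm{cov}_T+2\ell$ against some aligned path in $S$. This is clear if $\mathcal A_i=\{S\}$. Otherwise, $K_i$ is not branching, so there is only one round, and it covers all paths. Gluing gives $\mathit{dist}\le\delta+\varepsilon$.

Conversely, every $\sigma$-play eventually stays in a component, which belongs to some $\mathcal A_i$. Choosing a covering round for each of its later segments gives a play in $h_i'Y_i^\omega$ at distance at most $\delta+\varepsilon$. ∎

*Proof of Theorem 2.* In the prefix tree of the paths of a plan, cycles between consecutive branching points can be removed without changing the rate. So, it suffices to consider the finitely many plans whose paths have at most $|\mathcal S|\cdot|V|$ vertices.

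For $\delta=\varepsilon,2\varepsilon,\dots$, compute $W$ and use Proposition 6 to approximate the rates of these plans in $W$ up to $\varepsilon/4$. Stop as soon as an approximation is at most $\delta+\varepsilon/2$. By Proposition 9(1), this happens at the latest when $\delta>\mathrm{opt}$. Hence $\delta-\varepsilon\le\mathrm{opt}$. The plan found has rate less than $\delta+\varepsilon$, and Proposition 9(2) provides $\tau$. ∎

### 3.4 Limits of exact computation

**Theorem 10.** *In the safety game of Example 1 with unique labels, $\mathrm{opt}=(1+\delta^*)/3$. This number is transcendental.*

*Proof.* Take $p=3$. The components are $S=\{v_0,f,w_{00},w_{11}\}$ and the sink. The good zones are the sink, which covers $S$ only at rate 1, and the zones contained in the set $K$ of all vertices other than $f$ and $z$. As $\Pi$ can always move on to $z$, the set $W$ contains $K$ and the sink. The paths $v_0u_0w_{00}$ and $v_0u_0z$ form a plan of rate $\mathrm{rate}(S,K)$. So, Proposition 9 gives $\mathrm{opt}=\mathrm{rate}(S,K)$.

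Let $K_0=\{v_0\}$ and $n=3m$. Then $X$ is given by bits $x_1,\dots,x_m$, and $Y$ by pairs $(a_i,b_i)$. The cost is $m$ plus the number of $i$ with $(a_i,b_i)\ne(x_i,x_i)$. We show that $R_n=m(1+\delta^*)$.

For any $\mu$, let $(a_i,b_i)$ be $(x_i,x_i)$ with probability $1-\delta^*$ and each other pair with probability $\delta^*/3$, independently for all $i$. Then
$$\mathsf H(Y\mid X)=m\varphi(\delta^*)=m\ge\mathsf H(Y)-\mathsf H_{\mathrm{opp}}(Y),$$
because $\Pi$ makes $m$ binary decisions. So, the constraint holds and $R_n\le m(1+\delta^*)$.

Now let $\mu$ be uniform, let $Y$ meet the constraint, and put $\delta_i=\Pr[(a_i,b_i)\ne(x_i,x_i)]$. By the constraint, the chain rule and Fano's inequality,
$$m\le\mathsf H_{\mathrm{opp}}(Y)+\mathsf H(X\mid Y)\le\sum_i\mathsf H(b_i,x_i\mid a_i)\le\sum_i\varphi(\delta_i).$$
As $\varphi$ is concave and less than 1 on $[0,\delta^*)$, the mean of the $\delta_i$ is at least $\delta^*$. Theorem 4 now gives the value of $\mathrm{opt}$.

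Finally, $\varphi(\delta^*)=1$ means
$$\Big(\frac{\delta^*}{3(1-\delta^*)}\Big)^{\delta^*}=\frac1{2(1-\delta^*)} .$$
By the Gelfond–Schneider theorem, $\delta^*$ is not an irrational algebraic number. If $\delta^*=a/b$ in lowest terms, then $a^a(b-a)^{b-a}2^b=3^ab^b$. So, $b^b$ divides $2^b$ and $b\le2$, which contradicts $0<\delta^*<1/2$. ∎

The next proof adapts the use of a reset matrix by Blondel and Tsitsiklis [2].

**Theorem 11.** *Given a labeled safety game and a memoryless strategy $\sigma$, it is undecidable whether $\mathrm{opt}=0$.*

*Proof.* Consider a probabilistic automaton over $\Sigma$ whose transition probabilities lie in $\{0,\frac12,1\}$. Its next state is a function $\mathit{next}(q,a,k)$ of the state, the letter and a fair bit $k$. It is undecidable whether some word is accepted with probability greater than $1/2$ [11]. After complementing the accepting states, it is thus undecidable whether some word $w$ has acceptance probability $\mathit{acc}(w)<1/2$. We add a letter $\bot$ that leads from every state to the initial state $q_0$, which does not affect this question.

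The game has vertices $(q,a,k)$ of $\Pi$ with label $a$, and opponent vertices $(q,g)$ with label $g\in\{0,1\}$. The moves are as follows:

- From $(q,a,k)$, player $\Pi$ moves to $(q,0)$ or $(q,1)$.
- From $(q,g)$, the opponent moves to $(\mathit{next}(q,a,k),a,k)$ for any $a\in\Sigma$ and $k\in\{0,1\}$.
- If $q$ is accepting, he can also move to $(q_0,\#,k)$ for any $k\in\{0,1,2,3\}$, where $\#$ is a new letter.

The vertices reachable from $(q_0,\bot,0)$ form a branching zone $K$ of period 2. We add a forbidden set $S$ of opponent vertices, which is the complete bipartite graph between the labels $\Sigma\cup\{\#\}$ and $\{0,1\}$. The initial vertex belongs to $\Pi$. It leads to $(q_0,0)$ and to the vertex $0$ of $S$, and $\sigma$ chooses the latter. Every play has the trace of a $\sigma$-play, so Proposition 9 gives $\mathrm{opt}=\mathrm{rate}(S,K)$. Let $K_0=K\cap V_\Pi$.

Suppose that $\mathit{acc}(w)\ge1/2$ for all $w$. Let $\Pi$ start in $(q_0,\bot,0)$ and choose all bits uniformly. For $x\in\mathcal X_n$, consider the expected number of consistent blocks that agree with $x$ after the first position. Each bit of $x$ contributes a factor $1/2$, and each letter from $\Sigma$ a factor 2. Each $\#$ contributes $4\,\mathit{acc}(w)$, where $w$ is the word read since the previous $\#$ or the start. The last, uncompared vertex contributes at least 2. So, the expectation is at least 1 and $Z_n(\beta)\ge2^{-\beta}$. Hence $R_n\le1$, and $\mathrm{opt}=0$ by Theorem 4.

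Suppose that $\mathit{acc}(w)<1/2$. Let $X$ have uniformly random bits and the letters $\bot^i(w\#)^j$, where $i\ge1$ is chosen so that $n$ is a multiple of $\ell$. For every block strategy, the same calculation bounds the expected number of blocks of cost 0 by $O((2\,\mathit{acc}(w))^j)$. Choose $j$ so that this is below $1/2$, and then $\beta$ so that all other blocks contribute less than $1/2$. Then $Z_n(\beta)<1$, so $R_n>0$. Paths in $\mathcal X_n$ can be concatenated here without gluing. The lower bound of Theorem 4 therefore holds without the term $\ell$, and $\mathrm{opt}\ge R_n/n>0$. ∎

## 4 Closest winning strategies for total distances

In Section 3, a small fraction of the steps could be spent on doubling and on returning to a fixed vertex. For total distances, no such slack exists. One decision of the new strategy has to serve several nearby $\sigma$-plays, and these overlaps can encode tilings.

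**Theorem 12.** *Let $d\in\{d_{\mathit{Hamm}},d_{\mathit{Lev}}\}$. Given a safety game and a memoryless strategy $\sigma$, no algorithm can distinguish the following cases:*

1. *Some finite-memory winning strategy $\tau$ has $d^H(\sigma,\tau)\le4$.*
2. *Every winning strategy $\tau$ has $d^H(\sigma,\tau)>k$.*

*This holds for $k=4$ in games with unique labels, and for every fixed $k\ge4$ in games with arbitrary labels.*

*Proof.* A tile set is a finite set $\Theta$ with relations $\mathit{Hor}$ and $\mathit{Ver}$ that specify the allowed right and upper neighbors. No algorithm distinguishes tile sets with a doubly periodic tiling of $\mathbb Z^2$ from those without any tiling [15].

*Construction.* Let $P=k+2$. A *symbol* is an element of $\Theta\times\mathbb Z_3\times\mathbb Z_P$. A *legal triple* is a set
$$\{(\theta,\alpha,j),\ (\theta',\alpha+1,j),\ (\theta'',\alpha,j+1)\}\quad\text{with }(\theta,\theta')\in\mathit{Hor},\ (\theta,\theta'')\in\mathit{Ver}.$$
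A *test* is a set $U$ of symbols that meets every legal triple. A set of symbols meets all tests if and only if it contains a legal triple, since otherwise its complement is a test.

Every vertex carries a step counter modulo $P$, which is part of its label and which we suppress. The opponent has the edges
$$\mathsf s\to\mathsf a,\mathsf g,\mathsf p;\qquad\mathsf a\to\mathsf a,\mathsf g;\qquad\mathsf f_1\to\mathsf b;\qquad\mathsf b\to\mathsf b,\mathsf d;\qquad\mathsf l_1\to\dots\to\mathsf l_5\to\mathsf o\to\mathsf o;$$
$$\mathsf f_2\to\mathsf f_3\to\mathsf z_U\to\mathsf z_U\ \text{ for all tests }U;\qquad\mathsf e_\xi\to\mathsf z_U\ \text{ for all tests }U\ni\xi .$$
Player $\Pi$ has the edges
$$\mathsf g\to\mathsf f_1,\mathsf b;\qquad\mathsf p\to\mathsf o,\mathsf l_1;\qquad\mathsf d\to\mathsf f_2,\mathsf o,\mathsf e_\xi,$$
where $\xi$ ranges over the symbols whose last entry is the counter value at $\mathsf d$. The initial vertex is $\mathsf s$, the strategy $\sigma$ takes the first listed edges, and $\Pi$ has to avoid $C=\{\mathsf f_1,\mathsf f_2\}$.

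An edit sequence with fewer than $P$ edits can only match positions that differ by less than $P$. Because of the counter, these positions are then equal. So, $\min(d_{\mathit{Lev}},P)=\min(d_{\mathit{Hamm}},P)$, and it suffices to treat $d_{\mathit{Hamm}}$.

The relevant plays of $\sigma$ and of a winning strategy $\tau$ are
$$\begin{aligned}\pi(i,t,U)&=\mathsf s\,\mathsf a^{i-1}\,\mathsf g\,\mathsf f_1\,\mathsf b^{t-i-2}\,\mathsf d\,\mathsf f_2\,\mathsf f_3\,\mathsf z_U^\omega&&(i\ge1,\ t\ge i+3),\\ \rho(i,t,U)&=\mathsf s\,\mathsf a^{i-1}\,\mathsf g\,\mathsf b^{t-i-1}\,\mathsf d\,\mathsf e_{\xi(i,t)}\,\mathsf z_U^\omega&&(i\ge1,\ t\ge i+2).\end{aligned}$$
Both have $\mathsf g$ at position $i$ and $\mathsf d$ at position $t$. Here, $\xi(i,t)$ is the symbol that $\tau$ chooses in the *cell* $(i,t)$, if it chooses one, and $\rho(i,t,U)$ exists if $\xi(i,t)\in U$. For $t\ge i+3$, the *window* of $(i,t)$ consists of the cells $(i,t)$, $(i+1,t)$ and $(i,t+1)$.

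We claim that $\pi(i,t,U)$ and $\rho(i',t',U)$ have distance at most 4 if and only if $(i',t')$ lies in the window of $(i,t)$. The three cells of the window give the distances 3, 4 and 4. Conversely, the plays always differ at positions $i+1$, $t+1$ and $t+2$, so only one further mismatch is allowed.

- If $t'\ne t$, this mismatch is at position $t$, and hence $i'=i$. The mismatches at $t'$ and $t'+1$ must then lie in $\{t,t+1,t+2\}$, so $t'=t+1$.
- If $t'=t$ and $i'\ne i$, this mismatch is at position $i$. The mismatch at $i'\le t-2$ then forces $i'=i+1$.

*From a periodic tiling to a strategy.* Given a doubly periodic tiling $\theta$, let $\tau$ choose $\xi(i,t)=(\theta(i,t),\,i\bmod3,\,t\bmod P)$. At $\mathsf p$, and in the cell $(1,3)$, which is the only cell in no window, it moves to $\mathsf o$. This needs finite memory.

Each window carries a legal triple. So, by the claim, each $\pi(i,t,U)$ is within distance 4 of a $\tau$-play, and each $\rho(i,t,U)$ is within distance 4 of a $\sigma$-play. The plays $\mathsf s\mathsf a^\omega$ and $\mathsf s\mathsf p\mathsf o^\omega$ are common to both strategies. The plays ending in $\mathsf b^\omega$ correspond to each other at distance 1. The remaining play $\mathsf s\mathsf g\mathsf b\mathsf d\mathsf o^\omega$ has distance 3 from $\mathsf s\mathsf p\mathsf o^\omega$.

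*From a strategy to a tiling.* Let $\tau$ be winning with distance at most 4. By the claim, the symbols in each window meet all tests, so they form a legal triple. Write $\xi(i,t)=(\theta(i,t),\alpha(i,t),t\bmod P)$. The last entries identify $(i,t+1)$ as the third member of the triple. So,
$$\{\alpha(i,t),\alpha(i+1,t)\}=\{\alpha(i,t+1),\alpha(i,t+1)+1\}.\tag{6}$$

Call $\alpha(i+1,t)-\alpha(i,t)=\pm1$ the *sign* of the window. If the windows of $(i,t)$ and $(i+1,t)$ had different signs, then $\alpha(i+2,t)=\alpha(i,t)$. By (6), this gives $\alpha(i,t+1)=\alpha(i+1,t+1)$, which the window of $(i,t+1)$ excludes. So, the sign is constant in each row $t$. By (6), the difference $\alpha(i,t+1)-\alpha(i,t)$ is then constant in each row as well. Hence all rows $t\ge5$ have the same sign.

If the sign is $+1$, place $\theta(i,t)$ at $(i,t)$. If it is $-1$, place it at $(-i-t,t)$. In both cases, each window becomes a point together with its right and its upper neighbor, correctly tiled. We obtain tilings of arbitrarily large squares and, by compactness, of $\mathbb Z^2$. This settles the case of unique labels.

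*Arbitrary labels.* Replace each $\mathsf z_U$ by copies $\mathsf z_{U,r}$ for $r\in\mathbb Z_P^2$, with distinct labels. Let $\pi(i,t,U)$ end in the copy with $r\equiv(i,t)$. In a cell $(i',t')$, allow the edge $\mathsf e_\xi\to\mathsf z_{U,r}$ exactly if $\xi\in U$ and the cell lies in the window of some $(i,t)\equiv r$. In the cell $(1,3)$, remove the vertices $\mathsf e_\xi$. To implement this, the vertices record $i'$ and $t'$ modulo $P$, as well as $\min(i',2)$ and $\min(t'-i',4)$, without showing this in their labels.

A periodic tiling still gives distance at most 4. Now consider a $\tau$-play that ends in the same sink as $\pi(i,t,U)$, but whose cell $(i',t')$ is outside the window of $(i,t)$. Then $|i-i'|\ge P-1$ or $|t-t'|\ge P-1$, so the two plays have distance at least $P-1>k$. Hence distance at most $k$ already forces a legal triple in every window, and thus a tiling. ∎

We conclude with counterfactual causes. Following [18], a set $C$ is a *$d^H$-counterfactual cause* for the fact that $\sigma$ loses if some losing $\sigma$-play visits $C$, some strategy avoids $C$, and all strategies that are $d^H$-closest to $\sigma$ among those avoiding $C$ are winning. In [18], these strategies are memoryless.

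**Corollary 13.** *Let $d\in\{d_{\mathit{Hamm}},d_{\mathit{Lev}}\}$, and let the alternative strategies range over all strategies or over all finite-memory strategies. Then $d^H$-counterfactual causality is undecidable, even for safety games with unique labels and memoryless $\sigma$.*

*Proof.* Take the game with unique labels, the strategy $\sigma$ and the set $C$ from the previous proof, with the objective to avoid $\{\mathsf f_3,\mathsf l_1\}$. The first two conditions for a cause hold. A strategy avoiding $C$ loses exactly if it chooses $\mathsf l_1$ at $\mathsf p$. The resulting play has distance 5 from $\mathsf s\mathsf p\mathsf o^\omega$, and both of these plays have infinite distance from all other $\sigma$-plays.

If there is a periodic tiling, the closest strategies avoiding $C$ have distance at most 4. None of them chooses $\mathsf l_1$, so $C$ is a cause. If there is no tiling, their distance is at least 5. Redirecting one of them to $\mathsf l_1$ does not increase its distance, so $C$ is not a cause. ∎

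## 5 Conclusion and Outlook

For deterministic strategies with memory, the Hausdorff distance to the closest winning strategy is uncomputable for the total Hamming and Levenshtein distances. For the average Hamming distance, it can be computed to any precision in all parity games, and finite memory comes arbitrarily close to the optimum. Theorem 4 also explains why weighted games cannot capture this distance. The plays of a strategy form a covering code, and the size of this code is limited by the choices of the opponent.

We have not optimized the running time of the algorithm, and the precise complexity of the approximation problem remains open. So does the question whether Theorem 2 extends to the average Levenshtein distance, where alignments may drift and the cost of a path no longer splits into the costs of fixed blocks. Finally, for total distances and unique labels, Theorem 12 excludes only approximation factors below $5/4$. We do not know whether a larger constant factor can be achieved.
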